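# The Accelerated $\ell_p$-Perceptron Has an Accelerated Mistake Bound Only for $p=2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the mistakes of the accelerated $\ell_p$-perceptron of Raj and Bach, which computes a minimum $\ell_p$-norm separator, $p\in(1,2]$, by accelerated randomized dual coordinate ascent. Their guarantee is quadratic in the inverse margin $\kappa$, like that of the classical perceptron. We show that the expected number of mistakes admits a bound linear in $\kappa$, with a constant depending on the number $n$ of observations, if and only if $p=2$. For $p=2$ and a halved step-size, the worst case is exactly of order $\min\{\kappa^2,\sqrt n\,\kappa\}$. This follows from an accelerated bound on the training loss of the non-averaged iterates, which holds for all feasible convex constraints, even without a dual solution. For each $p<2$, four points in dimension three suffice to defeat any linear bound.

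## 1 Introduction

Many learning models are trained until they fit all observations. The oldest guarantee in this interpolation regime is the mistake bound of the perceptron (Novikoff, 1962). Take separable points $x_1,\dots,x_n\in\mathbb R^d$, already multiplied by their labels, let $1/p+1/q=1$, and define
$$\theta^\star=\arg\min\{\|\theta\|_p:\ x_i^\top\theta\geqslant1\text{ for all }i\},\qquad \kappa=\|\theta^\star\|_p\max_i\|x_i\|_q .$$
The classical $\ell_p$-perceptron makes at most $\kappa^2/(p-1)$ mistakes (Grove et al., 2001), but does not in general find $\theta^\star$.

Raj and Bach (2020) proposed an accelerated $\ell_p$-perceptron, which uses one observation per step and converges to $\theta^\star$. Their Lemma 3 gives a time after which it separates the data on average. This time is at least $2\|\alpha^\star\|_2\max_i\|x_i\|_q^2$, where $\alpha^\star$ is a dual solution. In their normalization $\|\alpha^\star\|_1=n\|\theta^\star\|_p^2$, so the time is never below $2\sqrt n\,\kappa^2$. The acceleration of the dual objective is thus invisible in the dependence on the margin.

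This suggests a question: *how many mistakes does the accelerated perceptron actually make?* The answer depends on the regularizer:

- **(a)** For $p=2$ and arbitrary feasible convex constraints, the training losses of the non-averaged iterates, weighted by $1+t/n$, have a finite expected sum. The bound involves no dual solution.
- **(b)** For $p=2$ and a halved step-size, the worst-case expected number of mistakes is $\Theta(\min\{\kappa^2,\sqrt n\,\kappa\})$. With the full step-size it remains linear in $\kappa$ for each $n$.
- **(c)** For every $p\in(1,2)$, no bound linear in $\kappa$ holds, already for $n=4$ and $d=3$.
- **(d)** Predicting with a weighted average of the iterates restores a linear bound for all $p$.

### 1.1 Related work

**Primal guarantees for dual methods.** We study the coordinate scheme of Fercoq and Richtárik (2015) and Lin et al. (2015), which Necoara and Fercoq (2019) also apply to Dykstra's problem. Bounds on non-averaged primal iterates usually go through the dual gap and give residuals of order $\|\alpha^\star\|/t$ (Beck and Teboulle, 2014; Raj and Bach, 2020). Kim and Fessler (2016) obtain $\|\alpha^\star\|/t^{3/2}$ for the best iterate of a batch method, which corresponds to $\kappa^{4/3}$ iterations for fixed $n$. Faster primal rates are known with averaging (Tseng, 2008; Li and Lin, 2018). Result (d) adapts that technique, and the halved step-size comes from Li and Lin.

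**Accelerated perceptrons.** Batch methods find a separator in $O(\kappa\sqrt{\log n})$ passes (Soheili and Peña, 2012; Ji et al., 2021). Wang et al. (2022) interpret their outputs as weighted averages and treat $\ell_p$-norms. More elaborate methods need fewer passes for large $n$ (Carmon et al., 2021). Our subject is the trajectory of the dual algorithm; we do not claim a better complexity for finding some separator.

**Stochastic gradient methods.** Under interpolation, the expected training losses of SGD have a bounded unweighted sum (Vaswani et al., 2019); see Schliserman and Koren (2026) for the last iterate. Accelerated rates are available for least-squares (Varre and Flammarion, 2022) and through variance reduction (Allen-Zhu, 2017).

**Proof techniques.** Paeng et al. (2023) compare a randomized coordinate iteration with a deterministic one. We use this idea with an implicit accelerated reference sequence. For (c), we combine the differential equation of Su et al. (2016) with the turning-point transformation of Langer (1931).

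## 2 Accelerated Dual Algorithms for Finite Data

We work with the problem
$$\min_{\theta\in\mathbb R^d}\ \psi(\theta)\quad\text{such that}\quad x_i^\top\theta\in\mathcal Y_i\ \text{ for all } i\in\{1,\dots,n\},\tag{1}$$
under the following assumptions.

- **Regularizer:** $\psi=\frac12\|\cdot\|_p^2$ with $p\in(1,2]$. Its conjugate $\psi^*=\frac12\|\cdot\|_q^2$ is $\frac1{p-1}$-smooth for the $\ell_q$-norm (Ball et al., 1994).
- **Data:** $x_i\in\mathbb R^{d\times k}$, the sets $\mathcal Y_i\subset\mathbb R^k$ are closed and convex, and $R=\max_i\|x_i\|_{2\to q}>0$.
- **Interpolation:** problem (1) is feasible, with solution $\theta^\star$.

Norms without subscripts are Euclidean. Let $X\theta=(x_i^\top\theta)_i$ and $\mathcal Y=\prod_i\mathcal Y_i$. The training loss is $F(\theta)=\frac1{2n}\operatorname{dist}(X\theta,\mathcal Y)^2$.

With $m(\alpha)=\inf_{y\in\mathcal Y}\langle\alpha,y\rangle$, the dual objective is $G(\alpha)=m(\alpha)-\psi^*(X^\top\alpha)$, and $G\leqslant\psi(\theta^\star)$ by weak duality. The superdifferential of $m$ at $\alpha$ is the set $V(\alpha)$ of minimizers of $\langle\alpha,\cdot\rangle$ on $\mathcal Y$. It satisfies
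$$\langle v-v',\alpha-\alpha'\rangle\leqslant0\qquad\text{for }v\in V(\alpha),\ v'\in V(\alpha').\tag{2}$$

### 2.1 Accelerated coordinate ascent

Fix $\varepsilon\in[0,1)$ and set $L=\frac{R^2}{(1-\varepsilon)(p-1)}$. The full step-size corresponds to $\varepsilon=0$ and the halved one to $\varepsilon=1/2$. Define positive numbers by $s_0=1$ and $s_t^2-s_t/n=s_{t-1}^2$, and let
$$\eta_t=\frac1{ns_t},\qquad h_t=\frac{s_t}n,\qquad A_t=(1-\eta_t)s_t^2 .$$
Then $A_{t+1}=A_t+h_t=s_t^2$. The increments $s_t-s_{t-1}=\frac1{n(1+\sqrt{1-\eta_t})}$ decrease to $\frac1{2n}$. Hence $(s_t)$ is concave and $1+\frac t{2n}\leqslant s_t\leqslant1+\frac tn$.

Starting from $\alpha_0=z_0=0$, the algorithm draws independent uniform indices $i(t)$ and performs
$$\begin{aligned}
\beta_t&=(1-\eta_t)\alpha_t+\eta_tz_t, & \theta_t&=\nabla\psi^*(X^\top\beta_t),\\
v_t&=\Pi_{\mathcal Y}\big(X\theta_t-\tfrac L{s_t}z_t\big), & g_t&=v_t-X\theta_t,\\
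z_{t+1}&=z_t+\tfrac{s_t}L\,g_t^{[i(t)]}, & \alpha_{t+1}&=\beta_t+\tfrac1L\,g_t^{[i(t)]}.
\end{aligned}\tag{3}$$
Here $g^{[i]}$ keeps block $i$ of $g$ and sets the others to zero, so only one block is computed. For $\mathcal Y_i=[1,\infty)$, this is Algorithm 2 of Raj and Bach with a common smoothness constant, up to naming and scaling of the dual variables.

Let $\tilde z_t=z_t+\frac{s_t}Lg_t$. The optimality condition of the projection, and the fact that $v_t\in\mathcal Y$, give
$$v_t\in V(\tilde z_t),\qquad F(\theta_t)\leqslant\tfrac1{2n}\|g_t\|^2.\tag{4}$$
Summing the identities $A_{t+1}\alpha_{t+1}=A_t\alpha_t+h_tz_t+s_t(z_{t+1}-z_t)$ gives
$$s_t^2\beta_t=s_tz_t+\sum_{j=1}^t\pi_jz_j,\qquad \pi_j=h_j-s_j+s_{j-1}\in\big[\tfrac{s_j-1}n,\tfrac{s_j}n\big].\tag{5}$$
The coefficients on the right sum to $s_t^2$, so $\beta_t$ is a convex combination of $z_0,\dots,z_t$.

Dividing all $x_i$ and $\mathcal Y_i$ by $\sqrt L$ leaves $\theta_t$ unchanged. We therefore take $L=1$ in the lemmas of this section and in Appendix A. We write $\mathbb E_t$ for the expectation over $i(t)$ given the past.

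### 2.2 Primal guarantees without dual solutions

**Theorem 1.** *Let $p=2$. There is a constant $C_n$, depending only on $n$, such that for all $\varepsilon\in[0,1)$,*
$$\sum_{t=0}^\infty\Big(1+\frac t{2n}\Big)\,\mathbb E[F(\theta_t)]\leqslant\min\Big\{\frac2{\varepsilon^2},\,C_n\Big\}\,L\|\theta^\star\|^2 .$$

For $\varepsilon=1/2$, an iterate drawn uniformly between times $T$ and $2T$ thus has expected loss $O\big(R^2\|\theta^\star\|^2\min\{1/T,\,n/T^2\}\big)$. This matches the rate of SGD during the first pass and improves on it afterwards.

The usual analysis compares $z_t$ with a fixed dual solution. We compare it with the deterministic sequence defined implicitly by
$$\begin{aligned}
\hat z_{t+1}&=\hat z_t+h_t\hat g_t, & \hat w_{t+1}&=(1-\eta_t)\hat w_t+\eta_tX^\top\hat z_{t+1},\\
\hat g_t&=\hat v_t-X\hat w_{t+1}, & \hat v_t&\in V(\hat z_{t+1}).
\end{aligned}\tag{6}$$
We start it one step early, with $\hat z_{-1}=0$, $\hat w_{-1}=0$ and $h_{-1}=\eta_{-1}=1$. It is well defined, since (6) is the optimality condition for maximizing the closed, strongly concave function
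$$z\mapsto m(z)-\tfrac1{2\eta_t}\|(1-\eta_t)\hat w_t+\eta_tX^\top z\|^2-\tfrac1{2h_t}\|z-\hat z_t\|^2 .$$
The next two lemmas, for $p=2$, are proved in Appendix A.

**Lemma 1.** $\ \|\hat z_0\|^2+\|\hat w_0\|^2+\sum_{t\geqslant0}h_t\|\hat g_t\|^2\leqslant\|\theta^\star\|^2$.

**Lemma 2.** *Let $e_t=X^\top\alpha_t-\hat w_t$ and $Q_t=\|z_t-\hat z_t\|^2+A_t\|e_t\|^2$. Then*
$$\mathbb E_tQ_{t+1}\leqslant Q_t+s_th_t\big(2\langle g_t,\hat g_t\rangle-\Delta_t\big)-\frac{1-\eta_t}{n^2}\|r_t\|^2,$$
*where $\Delta_t=\|g_t\|^2-\sum_i\|x_ig_{t,i}\|^2\geqslant\varepsilon\|g_t\|^2$ and $r_t=X^\top(z_t-\hat z_{t+1})-e_t$.*

**Proof of Theorem 1.** Set
$$a_t=h_t\mathbb E\|g_t\|^2,\qquad \hat a_t=h_t\|\hat g_t\|^2,\qquad b_t=h_t\mathbb E\Delta_t+\tfrac{1-\eta_t}{n^2s_t}\mathbb E\|r_t\|^2 .$$
Divide Lemma 2 by $s_t$, take expectations and sum. Since $Q_t\geqslant0$ and $s_t$ increases from $1$,
$$\sum_{t\leqslant T}b_t\leqslant Q_0+2\sum_{t\leqslant T}\sqrt{a_t\hat a_t}.\tag{7}$$
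Lemma 1 gives $Q_0+\sum_t\hat a_t\leqslant\|\theta^\star\|^2$. For $\varepsilon>0$, use $b_t\geqslant\varepsilon a_t$ and $2\sqrt{a_t\hat a_t}\leqslant\frac\varepsilon2a_t+\frac2\varepsilon\hat a_t$. After restoring $L$, we obtain
$$\sum_{t\geqslant0}h_t\,\mathbb E\|g_t\|^2\leqslant\frac{4L}{\varepsilon^2}\|\theta^\star\|^2 ,\tag{8}$$
and (4) gives the first bound. The bound with $C_n$ is deduced from (7) in Appendix A.4. ∎

### 2.3 Baseline: averaged iterates

With averaging, an accelerated rate holds for all $p$ (see Appendix A.3).

**Proposition 1.** *Let $p\in(1,2]$, $\varepsilon>0$, and $\bar\theta_t=\sum_{j\leqslant t}s_j\theta_j\big/\sum_{j\leqslant t}s_j$. Then*
$$\mathbb E[F(\bar\theta_t)]\leqslant\frac{4nL\|\theta^\star\|_p^2}{\varepsilon\,(t+1)^2}.$$

## 3 $\ell_p$-perceptrons

We now take $k=1$ and $\mathcal Y_i=[1,\infty)$, so that $\kappa=R\|\theta^\star\|_p$. The selected coordinate is updated as
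$$z_{t+1,i}=\big(z_{t,i}+\tfrac{s_t}L(1-x_i^\top\theta_t)\big)_+ .$$
The number of mistakes over the whole run is $M=\#\{t\geqslant0:\ x_{i(t)}^\top\theta_t\leqslant0\}$.

**Mistake bound for $p=2$.**

**Theorem 2.** *Let $p=2$.*

1. *For all $\varepsilon\in[0,1)$, we have $\mathbb E M\leqslant C(n,\varepsilon)\,\kappa$.*
2. *For $\varepsilon=1/2$, we have $\mathbb EM\leqslant\min\{32\kappa^2,\,12\sqrt n\,\kappa\}$. The expected number of iterates $\theta_t$ that fail to separate the data is at most $12n\kappa$.*
3. *For $\varepsilon=1/2$, all $n\geqslant2$ and all $\kappa\geqslant1$, there are $n$ points in the plane with inverse margin $\kappa$ and $\mathbb EM\geqslant c\min\{\kappa^2,\sqrt n\,\kappa\}$, where $c>0$ is universal.*

**Proof.** The probability $P_t$ of a mistake at time $t$ is at most $2\mathbb E F(\theta_t)$. Thus $\sum_t(1+\frac t{2n})P_t\leqslant B$, where $B$ is twice the bound of Theorem 1. This gives $\mathbb EM\leqslant B$. Since $P_t\leqslant1$, it also gives
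$$(\mathbb EM)^2=\sum_tP_t\Big(P_t+2\sum_{j<t}P_j\Big)\leqslant\sum_t(2t+1)P_t\leqslant4nB .$$
For $\varepsilon=1/2$ we have $B\leqslant32\kappa^2$. The probability that $\theta_t$ does not separate is at most $nP_t$, so the same computation applies to it with $nB$ in place of $B$. Part 3 is proved in Appendix B. ∎

**Failure for $p<2$.** The classical mistake bound and the guarantees of Raj and Bach pass from $\ell_2$ to $\ell_p$ at the cost of a power of $p-1$. Theorem 2 has no such extension.

**Theorem 3.** *Let $p\in(1,2)$ and $\varepsilon\in[0,1)$. For every $K$, there are four separable points in $\mathbb R^3$ for which $\mathbb EM\geqslant K\kappa$.*

The proof is in Appendix C, and its mechanism is as follows. Two nearly opposite observations act as a stiff spring on the difference of their multipliers. The stiffness is proportional to a second derivative of $\psi^*$, which is constant for $p=2$. For $p<2$, it vanishes when the relevant coordinates of $\theta_t$ change sign. The spring then acquires a small oscillation, which is amplified in the margins when the stiffness returns.

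**Baseline: averaged predictions.** The failure disappears with averaging.

**Corollary 1.** *Let $p\in(1,2]$ and $\varepsilon=1/2$. Predicting with $\bar\theta_t$ at time $t$ leads to at most $12\kappa\sqrt{n/(p-1)}$ expected mistakes.*

**Proof.** By Proposition 1, the probability of a mistake is at most $\min\{1,B/(t+1)^2\}$ with $B=32n\kappa^2/(p-1)$. These numbers sum to at most $2\sqrt B$. ∎

## 4 Conclusion

Accelerating the dual problem gives the $\ell_p$-perceptron a mistake bound linear in the inverse margin exactly when $p=2$. For other norms, predictions should be averaged. Three questions remain open. (1) What is the growth rate in $\kappa$ for $p<2$? Theorem 3 only rules out linear growth, and it uses a common constant $L$ for all observations. (2) What is the best dependence on $n$ at the full step-size? (3) Does the rate $n/t^2$ hold at each individual time for $p=2$?

## A Primal-Dual Estimates

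### A.1 Reference sequence: proof of Lemma 1

Multiplying the recursion for $\hat w$ by $s_t^2=A_t+h_t$ gives $h_t(X^\top\hat z_{t+1}-\hat w_{t+1})=A_t(\hat w_{t+1}-\hat w_t)$. The vector $\hat v_t-XX^\top\hat z_{t+1}$ is a supergradient of $G$ at $\hat z_{t+1}$. Hence, for $t\geqslant0$,
$$\begin{aligned}G(\hat z_{t+1})-G(\hat z_t)&\geqslant h_t\|\hat g_t\|^2-A_t\langle X(\hat w_{t+1}-\hat w_t),\hat g_t\rangle\\&=h_t\|\hat g_t\|^2+A_t\langle\hat g_t-\hat g_{t-1},\hat g_t\rangle-A_t\langle\hat v_t-\hat v_{t-1},\hat g_t\rangle.\end{aligned}$$
The last inner product is nonpositive by (2), because $h_t\hat g_t=\hat z_{t+1}-\hat z_t$. Therefore
$$2G(\hat z_{t+1})-2G(\hat z_t)\geqslant h_t\|\hat g_t\|^2+A_{t+1}\|\hat g_t\|^2-A_t\|\hat g_{t-1}\|^2 .$$
Summing, with $2G\leqslant\|\theta^\star\|^2$ and $A_0\leqslant1$, we get
$$\sum_th_t\|\hat g_t\|^2\leqslant\|\theta^\star\|^2-2G(\hat z_0)+\|\hat g_{-1}\|^2 .$$
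Finally, $\hat g_{-1}=\hat z_0$ and $\hat w_0=X^\top\hat z_0$, so $2G(\hat z_0)=2\langle\hat z_0,\hat v_{-1}\rangle-\|\hat w_0\|^2=2\|\hat z_0\|^2+\|\hat w_0\|^2$. ∎

### A.2 Comparison: proof of Lemma 2

Let $\delta=\theta_t-\hat w_{t+1}$ and $E=\tilde z_t-\hat z_{t+1}$. Since $p=2$, we have $\theta_t=X^\top\beta_t$, and thus
$$e_{t+1}=\delta+x_{i(t)}g_{t,i(t)},\qquad\mathbb E_te_{t+1}=(1-\eta_t)e_t+\eta_tX^\top E,\qquad\delta-e_t=\eta_tr_t .$$
Expand $\|e_{t+1}\|^2=2\langle\delta,e_{t+1}\rangle-\|\delta\|^2+\|e_{t+1}-\delta\|^2$, take expectations and drop the term $-\eta_t\|\delta\|^2$:
$$\mathbb E_t\|e_{t+1}\|^2\leqslant(1-\eta_t)\big(\|e_t\|^2-\eta_t^2\|r_t\|^2\big)+2\eta_t\langle X\delta,E\rangle+\tfrac1n\big(\|g_t\|^2-\Delta_t\big).$$
Next, let $y=z_t-\hat z_{t+1}=E-s_tg_t$. We have $\|z_t-\hat z_t\|^2\geqslant\|y\|^2+2h_t\langle\hat g_t,y\rangle$, so
$$\begin{aligned}\mathbb E_t\|z_{t+1}-\hat z_{t+1}\|^2&=\|y\|^2+2h_t\langle g_t,y\rangle+s_th_t\|g_t\|^2\\&\leqslant\|z_t-\hat z_t\|^2+2h_t\langle g_t-\hat g_t,E\rangle+s_th_t\big(2\langle g_t,\hat g_t\rangle-\|g_t\|^2\big).\end{aligned}$$
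Add $s_t^2$ times the first inequality to the second. The terms containing $E$ sum to
$$2h_t\langle X\delta+g_t-\hat g_t,E\rangle=2h_t\langle v_t-\hat v_t,E\rangle,$$
which is nonpositive by (2) and (4). The remaining terms are those of the statement. ∎

### A.3 Averaging: proof of Proposition 1

The function $H(\alpha)=\psi^*(X^\top\alpha)-\langle\alpha,X\theta^\star\rangle+\psi(\theta^\star)$ is convex, nonnegative, and $(1-\varepsilon)$-smooth in each block. We have $H(0)=\psi(\theta^\star)$ and $\nabla H(\beta_t)=X(\theta_t-\theta^\star)$. Since $\mathbb E_t\alpha_{t+1}=(1-\eta_t)\alpha_t+\eta_t\tilde z_t$, smoothness and convexity at $\beta_t$ give
$$\mathbb E_tH(\alpha_{t+1})\leqslant(1-\eta_t)H(\alpha_t)+\eta_tH(0)+\eta_t\langle\nabla H(\beta_t),\tilde z_t\rangle+\tfrac{1-\varepsilon}{2n}\|g_t\|^2 .$$
Multiply by $2s_t^2$ and add the identity $\mathbb E_t\|z_{t+1}\|^2=\|z_t\|^2+2h_t\langle g_t,\tilde z_t\rangle-s_th_t\|g_t\|^2$. The inner products combine into $2h_t\langle v_t-X\theta^\star,\tilde z_t\rangle\leqslant0$. Summing yields, for all $\varepsilon\geqslant0$,
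$$\mathbb E\|z_{t+1}\|^2+\varepsilon\sum_{j\leqslant t}s_jh_j\,\mathbb E\|g_j\|^2\leqslant s_t^2\|\theta^\star\|_p^2.\tag{9}$$
The martingale $U=z_{t+1}-\sum_{j\leqslant t}h_jg_j$ satisfies $\mathbb E\|U\|^2\leqslant\sum_{j\leqslant t}s_jh_j\mathbb E\|g_j\|^2$. Hence, for $\varepsilon>0$,
$$\mathbb E\Big\|\sum_{j\leqslant t}h_jg_j\Big\|^2\leqslant\Big(1+\frac1\varepsilon\Big)\mathbb E\big[\|z_{t+1}\|^2+\varepsilon\|U\|^2\big]\leqslant\frac2\varepsilon s_t^2\|\theta^\star\|_p^2 .$$
Convexity of $\mathcal Y$ gives $\operatorname{dist}(X\bar\theta_t,\mathcal Y)\leqslant\|\sum_{j\leqslant t}h_jg_j\|/\sum_{j\leqslant t}h_j$. Concavity of $(s_j)$ gives $\sum_{j\leqslant t}h_j\geqslant(t+1)s_t/(2n)$. ∎

### A.4 Full step-size: end of the proof of Theorem 1

Here $C$ denotes constants depending only on $n$, and $B=\|\theta^\star\|^2$. From (3) and (6),
$$(s_t-1)\,x_{i(t)}g_{t,i(t)}=r_{t+1}-(1-\eta_t)r_t+h_{t+1}X^\top\hat g_{t+1}.$$
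For $t\geqslant1$, we have $s_t-1\geqslant s_t/(2n+1)$, $1-\eta_t\geqslant1/3$ and $s_{t+1}\leqslant2s_t$. Also $\|X\|_{\rm op}^2\leqslant n$. It follows that
$$a_t=h_t\mathbb E\Delta_t+s_t\mathbb E\|x_{i(t)}g_{t,i(t)}\|^2\leqslant C(b_t+b_{t+1}+\hat a_{t+1}).$$
By (9), $s_ta_t=\mathbb E\|z_{t+1}-z_t\|^2\leqslant4s_t^2B$ for all $t$. In particular $a_0\leqslant4B$. With $S_T=\sum_{t\leqslant T}a_t$, inequality (7) and Lemma 1 now give
$$S_T\leqslant C\big(B+\sqrt{BS_T}+\sqrt{Bs_{T+1}\hat a_{T+1}}\big).$$
Since $\sum_t\hat a_t<\infty$ and $\sum_t1/s_t=\infty$, the last term tends to zero along a subsequence. As $S_T$ is nondecreasing, $\sup_TS_T\leqslant CB$, and (4) concludes. ∎

## B $\ell_2$-perceptron: Lower Bound in Theorem 2

Let $\gamma=1/\kappa$ and $\omega=\sqrt{1-\gamma^2}$. Take $x_i=(\gamma,\pm\omega)$, with each sign used at least $n/3$ times. Then $R=1$, $L=2$ and $\theta^\star=(\kappa,0)$. Since $\theta_0=0$, we always have $M\geqslant1$, so we may assume $\kappa\geqslant2$.

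The margins of $\theta_t$ are $\mu_t\pm\nu_t$, where $\mu_t=\gamma^2\mathbf 1^\top\beta_t$ and $\nu_t$ is $\omega$ times the second coordinate of $\theta_t$. By (5), the Cauchy–Schwarz inequality and (8),
$$\mathbb E\max_{t\leqslant T}\mu_t\leqslant\frac{\gamma^2}2\sum_{t<T}s_t\,\mathbb E|g_{t,i(t)}|\leqslant\gamma\sqrt{8T(1+T/n)} .$$
This is at most $1/48$ for $T=\lfloor c'\min\{\kappa^2,\sqrt n\kappa\}\rfloor$ and a small universal $c'$. Thus $\max_{t\leqslant T}\mu_t\leqslant1/8$ with probability at least $5/6$.

Let $\mathcal S_t$ be the event $\{|\nu_t|<\mu_t\leqslant1/8\}$. On $\mathcal S_t$, all $g_{t,i}$ are at least $3/4$. Moreover, $\theta_{t+1}$ is a vector determined by the past plus $\frac12(1-\eta_{t+1}+\eta_{t+1}s_t)\,g_{t,i(t)}x_{i(t)}$. The two signs therefore give values of $\nu_{t+1}$ at least $\frac34\omega^2>\frac14$ apart, and at most one sign is compatible with $\mathcal S_{t+1}$. Hence $\mathbb P(\mathcal S_t\cap\mathcal S_{t+1})\leqslant2/3$.

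For each $t<T$, with probability at least $1/6$, one of $\theta_t,\theta_{t+1}$ thus fails to separate the data. Such an iterate errs with probability at least $1/3$. So $P_t+P_{t+1}\geqslant1/18$, and $\mathbb EM\geqslant\max\{1,T/36\}$. ∎

## C $\ell_p$-perceptron: Proof of Theorem 3

Fix $q>2$. Superscripts denote coordinates in feature space. The map $\nabla\psi^*$ has coordinates $\|w\|_q^{2-q}|w^{(j)}|^{q-2}w^{(j)}$. It is Lipschitz and homogeneous of degree one. Away from $0$, its derivative is locally Hölder with exponent $\min\{1,q-2\}$.

Let $\mathcal Du=\ddot u+\frac3\tau\dot u$. For a matrix $X$ with rows $x_1,x_2,x_3\in\mathbb R^3$, consider
$$\mathcal Du=r(u):=\mathbf 1-X\nabla\psi^*(X^\top u),\qquad u(0)=\dot u(0)=0.\tag{10}$$
With $Z=u+\frac\tau2\dot u$, this is equivalent to
$$Z(\tau)=\int_0^\tau\frac s2\,r(u(s))\,ds,\qquad u(\tau)=\frac2{\tau^2}\int_0^\tau sZ(s)\,ds.\tag{11}$$
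Picard iteration gives a unique solution. By Gronwall's lemma, $u/\tau^2$, $Z/\tau^2$ and $\dot u$ depend continuously on $X$, uniformly on bounded intervals. We write $\theta(\tau)=\nabla\psi^*(X^\top u(\tau))$.

**Proposition 2.** *For every $T>1$, there are $x_1,x_2,x_3\in\mathbb R^3$, with first coordinates at least $1/2$, such that $Z\geqslant0$ on $[0,T]$ and the open set $\{\tau\in(1,T):\min_ix_i^\top\theta(\tau)<-1\}$ has measure at least $(T-1)/2$.*

We prove this in C.1–C.3 and transfer it to the algorithm in C.4.

### C.1 A slow trajectory with a sign change

Let $c=(1,1,1+\nu)$ with $\nu>0$, and let $\ell$ lie in the plane $\mathcal P=\{u:u_1=u_2\}$. Let $\bar X$ have columns $c,\ell,\ell$. In this appendix, bars denote quantities attached to the solution of (10) for $\bar X$. By symmetry $\bar u\in\mathcal P$. We write $\bar w=\bar X^\top\bar u=(c^\top\bar u,\bar b,\bar b)$.

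**Lemma 3.** *One can choose $\nu$ and $\ell$ so that, on $[0,T]$, the coordinates of $\bar Z/\tau^2$ are bounded below by a positive constant, and $\bar b/\tau^2$ has exactly one zero $\tau_0$, which is simple and lies in $(0,1)$.*

**Proof.** First take $\ell=0$, and write $\mathbf 1=\lambda c+e$ with $e\perp c$. With the Bessel functions $J_0,J_1$ and $P(x)=1-2J_1(x)/x$, the solution is
$$u^0=\frac{\lambda P(\|c\|\tau)}{\|c\|^2}\,c+\frac{\tau^2}8e,\qquad Z^0=\frac{\lambda(1-J_0(\|c\|\tau))}{\|c\|^2}\,c+\frac{\tau^2}4e .$$
The function $(1-J_0(x))/x^2$ is positive and continuous on $[0,\infty)$, and $e\to0$ as $\nu\to0$. So the first property holds for a small $\nu>0$, which we fix.

We have $\mathcal DP=1-P$ and $P>0$ on $(0,\infty)$, hence $P(x)/x^2<1/8$ there. Near zero, $P(x)/x^2=\frac18-\frac{x^2}{192}+\cdots$. For $\mu$ slightly below $\|c\|^2/8$, the function $P(\|c\|\tau)/\tau^2-\mu$ therefore has a unique zero on $[0,T]$, which is simple and lies in $(0,1)$.

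Since $c$ and $e$ span $\mathcal P$, this function equals $\langle\ell^0,u^0\rangle/\tau^2$ for some $\ell^0\in\mathcal P$. By continuous dependence on $X$, both properties hold when $\ell$ is a small nonzero multiple of $\ell^0$. ∎

Define
$$\Omega(\tau)=4(q-1)\big(|\bar b|/\|\bar w\|_q\big)^{q-2}.$$
For a large parameter $N$, set
$$a=\frac{q-2}4,\qquad\delta=N^{-2/q},\qquad\rho(\tau)=\delta+|\tau-\tau_0|,\qquad\text{so that}\quad N\delta^{1+2a}=1 .$$
In C.2 and C.3, constants $C$ do not depend on $N$, and $o(\cdot)$ refers to $N\to\infty$, uniformly in $\tau$.

### C.2 Linear response at the sign change

**Lemma 4.** *Let $f$ be continuous and let $\mathcal D\xi+N^2\Omega\xi=f$ on $[0,T]$, with $\xi(0)=\dot\xi(0)=0$.*

1. *We have $N\rho^a|\xi|+|\dot\xi|\leqslant C\int_0^\tau\rho^{-a}|f|$.*
2. *For $f=-2N\delta^{3a}\bar\theta^{(1)}$, we have $N\rho^a|\xi|+|\dot\xi|\leqslant C\tau^2$, and on $[1,T]$,*
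$$N\xi(\tau)=\mathcal A(\tau)\cos\Big(N\int_{\tau_0}^\tau\sqrt\Omega-\omega_0\Big)+o(1).$$
*Here $\mathcal A$ is continuous and nonvanishing, and neither $\mathcal A$ nor $\omega_0$ depends on $N$.*

**Proof.** *Initial interval.* Let $\tau_1=\tau_0/2$. By (11), $\bar u=\frac{\tau^2}8\mathbf 1+O(\tau^4)$ and $\dot{\bar u}=\frac\tau4\mathbf 1+O(\tau^3)$. So $\Omega$ is positive and Lipschitz on $[0,\tau_1]$. On this interval, $E=(\dot\xi^2+N^2\Omega\xi^2)^{1/2}$ satisfies $\dot E\leqslant CE+|f|$, which proves part 1 there.

For part 2, let $\xi_*=f/(N^2\Omega)$. Then $\xi_*(0)=0$ and $N|\dot\xi_*|\leqslant C\delta^{3a}\tau$. The quantity $E_*=(\dot\xi^2+N^2\Omega(\xi-\xi_*)^2)^{1/2}$ satisfies $\dot E_*\leqslant CE_*+CN|\dot\xi_*|$. Hence
$$N|\xi|+|\dot\xi|\leqslant C\delta^{3a}\tau^2\quad\text{on }[0,\tau_1].\tag{12}$$

*Change of variable on $[\tau_1,T]$.* Here $\bar u$ is of class $C^3$. So is $x\mapsto x(1+2|x|^q)^{-1/q}$, whose derivative is $(1+2|x|^q)^{-1-1/q}$. Thus $\bar b/\|\bar w\|_q$ is $C^3$ with a simple zero, and $\sqrt\Omega=|\tau-\tau_0|^{2a}Y(\tau)$ with $Y$ positive and $C^2$.

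Define an increasing function $\sigma$ by $\sigma(\tau_0)=0$ and $|\sigma|^{2a}\dot\sigma=\sqrt\Omega$. Explicitly,
$$\sigma=(\tau-\tau_0)S,\qquad S=\Big(\frac q2\int_0^1s^{2a}\,Y\big(\tau_0+s(\tau-\tau_0)\big)\,ds\Big)^{2/q}.$$
Then $\dot\sigma=YS^{-2a}$ is positive and $C^2$.

Let $\Phi_1,\Phi_2$ be even and odd solutions of $\Phi''+|s|^{q-2}\Phi=0$ with Wronskian one. For $s>0$, they are multiples of $\sqrt s\,J_{-1/q}(\frac2qs^{q/2})$ and $\sqrt s\,J_{1/q}(\frac2qs^{q/2})$. We use the classical asymptotics (DLMF, §10.17)
$$J_\nu(x)=\sqrt{\tfrac2{\pi x}}\cos\big(x-\tfrac{\nu\pi}2-\tfrac\pi4\big)+O(x^{-3/2}),\qquad J_\nu'(x)=O(x^{-1/2}).\tag{13}$$
They give $|\Phi_j|\leqslant C(1+|s|)^{-a}$ and $|\Phi_j'|\leqslant C(1+|s|)^a$.

The functions $\phi_j=(\delta/\dot\sigma)^{1/2}\Phi_j(\sigma/\delta)$ have Wronskian one and solve $\ddot\phi+(N^2\Omega+W_0)\phi=0$, where $W_0=-\dot\sigma^{1/2}(\dot\sigma^{-1/2})''$. They satisfy
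$$|\phi_j|\leqslant CN^{-1/2}\rho^{-a}\leqslant C\delta^{1/2},\qquad|\dot\phi_j|\leqslant CN^{1/2}.$$

*Variation of constants.* The function $\chi=\tau^{3/2}\xi$ solves
$$\ddot\chi+(N^2\Omega+W_0)\chi=\tau^{3/2}f+W\chi,$$
where $W=W_0+\frac3{4\tau^2}$ is bounded independently of $N$. Write $(\chi,\dot\chi)=N^{-1/2}\sum_jy_j(\phi_j,\dot\phi_j)$. Then $N\rho^a|\xi|+|\dot\xi|\leqslant C\|y\|$, and
$$\dot y=N^{1/2}\tau^{3/2}f\cdot(-\phi_2,\phi_1)+O(\delta\|y\|).\tag{14}$$
At $\tau_1$ we have $\|y\|\leqslant C(N|\xi|+|\dot\xi|)$. Part 1 follows by Gronwall's lemma.

For part 2, (12) gives $y(\tau_1)=o(1)$. Let $\varphi$ be $2\tau^{3/2}\bar\theta^{(1)}\dot\sigma^{-3/2}$, seen as a function of $\sigma$. It is positive and $C^1$. Since $N\delta^{1+2a}=1$,
$$N^{1/2}\int_{\tau_1}^\tau s^{3/2}f(s)\phi_j(s)\,ds=-\int_{\sigma(\tau_1)/\delta}^{\sigma(\tau)/\delta}\Phi_j(s)\,\varphi(\delta s)\,ds .\tag{15}$$
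Writing $\Phi_j=-|s|^{-4a}\Phi_j''$ and integrating by parts shows that $I_j(s)=\int_{-\infty}^s\Phi_j$ exists, is bounded, and has a limit $I_j(\infty)$. The last integral in (15) equals
$$\Big[I_j(x/\delta)\varphi(x)\Big]_{\sigma(\tau_1)}^{\sigma(\tau)}-\int_{\sigma(\tau_1)}^{\sigma(\tau)}I_j(x/\delta)\varphi'(x)\,dx .$$
It is therefore bounded, and it converges to $\varphi(0)I_j(\infty)$ uniformly for $\tau\in[1,T]$. By (14), $y$ is bounded, which with (12) proves the bound in part 2. Since $\Phi_2$ is odd, $y\to(0,-\varphi(0)I_1(\infty))$ uniformly on $[1,T]$.

It remains to check that $I_1(\infty)\neq0$. Weber's formula (DLMF, 10.22.43) states that, for $\mu+\nu>-1$ and $\mu<\frac12$,
$$\int_0^\infty x^\mu J_\nu(x)\,dx=2^\mu\,\Gamma\big(\tfrac{\nu+\mu+1}2\big)\big/\Gamma\big(\tfrac{\nu-\mu+1}2\big).$$
After the substitution $x=\frac2qs^{q/2}$, the number $I_1(\infty)$ is a nonzero multiple of
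$$\int_0^\infty x^{3/q-1}J_{-1/q}(x)\,dx=2^{3/q-1}\frac{\Gamma(1/q)}{\Gamma(1-2/q)},$$
which is nonzero because $q>2$. Applying (13) to $\phi_2$ gives the stated expansion. ∎

### C.3 The nonlinear system: proof of Proposition 2

Let $\Lambda>0$ be a constant, chosen below, and let $\zeta=\Lambda\delta^{3a}=o(1)$. The first two rows of $\bar X$ are equal. We split them:
$$x_1=\bar x_1+(\zeta,N,-N),\qquad x_2=\bar x_1-(\zeta,N,-N),\qquad x_3=\bar x_3 .$$
Their first coordinates exceed $1/2$ for large $N$. Let $u$ solve (10), let $u^{\mathcal P}$ be its orthogonal projection on $\mathcal P$, and set $\xi=N(u_1-u_2)$ and $b=\ell^\top u$. Then
$$w:=X^\top u=\bar X^\top u^{\mathcal P}+\xi\,(\zeta/N,1,-1),$$
and (10) becomes
$$\mathcal Du^{\mathcal P}=\mathbf 1-\bar X\nabla\psi^*(w),\qquad\mathcal D\xi+N^2\tilde\Omega\,\xi=-2N\zeta\,\theta^{(1)}.\tag{16}$$
Here
$$\tilde\Omega=2(q-1)\|w\|_q^{2-q}\int_{-1}^1|b+s\xi|^{q-2}ds,\qquad\text{so that}\quad 2(\theta^{(2)}-\theta^{(3)})=\tilde\Omega\,\xi .$$

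Let $\xi^0$ be $\Lambda$ times the solution in part 2 of Lemma 4. Choose $D$, independent of $N$, with $N\rho^a|\xi^0|\leqslant(D-1)\tau^2$. We work on the largest initial subinterval of $[0,T]$ on which
$$|\xi|\leqslant\tau^2\,\Xi,\qquad\text{where }\ \Xi=D\rho^{-a}/N\leqslant D\delta^{1+a}=o(\delta).\tag{17}$$
It has positive length, because $\xi=O(\tau^4)$ for fixed $N$.

*Step 1: the slow variables.* The last two columns of $\bar X$ are equal, so $\xi\mapsto\bar X\nabla\psi^*(\bar w+\xi(0,1,-1))$ is even. Since $\|\bar w\|_q\asymp\tau^2$, homogeneity and Hölder continuity show that it differs from its value at $0$ by at most $C\tau^2\Xi^{q'}$, with $q'=\min\{2,q-1\}$. By the Lipschitz property,
$$\|\mathcal D(u^{\mathcal P}-\bar u)\|\leqslant C\|u^{\mathcal P}-\bar u\|+C\tau^2\big(\Xi^{q'}+\zeta\,\Xi/N\big).$$
We have $\int_0^T\Xi^{q'}=o(1/N)$. Indeed, if $q\geqslant3$, then $\Xi^2\leqslant C\delta/N$. If $q<3$, then $\int_0^T\Xi\leqslant C/N$ and $\sup\Xi=o(1)$. Any function $v$ with zero initial data satisfies $\|\dot v(\tau)\|\leqslant\int_0^\tau\|\mathcal Dv\|$. Gronwall's lemma thus gives
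$$\|u^{\mathcal P}-\bar u\|+\|\dot u^{\mathcal P}-\dot{\bar u}\|\leqslant o(1/N)\,\tau^2.\tag{18}$$

*Step 2: the stiffness.* Dividing $w$, $b$ and $\xi$ by $\tau^2$ does not change $\tilde\Omega$. By (18), and because the $\ell_q$-norm is $C^2$ away from $0$ and symmetric in its coordinates,
$$|b-\bar b|/\tau^2=o(1/N),\qquad\big|\|w\|_q-\|\bar w\|_q\big|/\tau^2\leqslant o(1/N)+C\,\Xi^2 .$$
For $|\tau-\tau_0|\geqslant\delta$, we have $|\bar b|/\tau^2\asymp\rho$, and all perturbations are $o(\rho)$. In the Taylor expansion of $\tilde\Omega$, the term linear in $s\xi$ integrates to zero. Hence
$$|\tilde\Omega-\Omega|\leqslant\rho^{4a}\Big(\frac{o(1)}{N\rho}+\frac{C\,\Xi^2}{\rho^2}\Big).$$
For $|\tau-\tau_0|\leqslant\delta$, rescaling by $\delta$ and using uniform continuity of $|\cdot|^{q-2}$ on bounded sets gives $|\tilde\Omega-\Omega|=o(\delta^{4a})$. Since $1/(N\delta)=\delta^{2a}\to0$, we conclude that
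$$\int N\rho^{-2a}|\tilde\Omega-\Omega|\leqslant o(1)\int\rho^{2a-1}+\frac CN\int\rho^{-2}+o(N\delta^{1+2a})=o(1).\tag{19}$$

*Step 3: closing the estimate.* By (16), $\xi-\xi^0$ solves the equation of Lemma 4 with
$$f=-N^2(\tilde\Omega-\Omega)\xi-2N\zeta\,(\theta^{(1)}-\bar\theta^{(1)}).$$
By (17) and (18), $\|\theta-\bar\theta\|\leqslant C\tau^2\Xi$. With (19), this gives
$$\int_0^\tau\rho^{-a}|f|\leqslant\big(o(1)+C\zeta\delta^{-2a}\big)\tau^2=o(1)\,\tau^2 .$$
Part 1 of Lemma 4 then yields
$$N\rho^a|\xi-\xi^0|+|\dot\xi-\dot\xi^0|\leqslant o(1)\,\tau^2 .$$
For large $N$, (17) therefore holds with $D-\frac12$ in place of $D$. By continuity, the interval is all of $[0,T]$.

*Step 4: conclusion.* We have $u=u^{\mathcal P}+\frac\xi{2N}(1,-1,0)$, so $\|Z-\bar Z\|\leqslant o(1)\tau^2$. By Lemma 3, $Z\geqslant0$ for large $N$. On $[1,T]$, the margins of $x_1$ and $x_2$ are
$$\bar x_1^\top\theta\pm\big(\zeta\theta^{(1)}+\tfrac12N\tilde\Omega\xi\big)=\bar x_1^\top\bar\theta\pm\tfrac12\Lambda\,\Omega\,\mathcal A\cos\Big(N\int_{\tau_0}^\tau\sqrt\Omega-\omega_0\Big)+o(1).$$
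Choose $\Lambda$ such that $\frac14\Lambda\Omega|\mathcal A|\geqslant|\bar x_1^\top\bar\theta|+2$ on $[1,T]$; this choice does not involve $N$. For large $N$, one of the two margins is below $-1$ whenever the cosine exceeds $\frac12$ in absolute value. The measure of these times tends to $\frac23(T-1)$. ∎

### C.4 From the differential equation to the algorithm

Fix $T$ and the three points of Proposition 2, and add $x_4=(R,0,0)$. We let $R\to\infty$. For large $R$, this is the maximal norm of the data and $L\asymp R^2$. The vector $(2,0,0)$ is feasible, so $\kappa\leqslant2R$. Constants $c,C>0$ are now independent of $R$.

*The fourth point has a negligible effect.* All dual variables are nonnegative by (5), and $\|x_i\|_q\leqslant Cx_i^{(1)}$ for all $i$. Hence $\theta_t^{(1)}\geqslant c\sum_i\beta_{t,i}x_i^{(1)}\geqslant0$.

Call a time $t$ *low* if $x_4^\top\theta_t<1$. The variable $z_{t,4}$ increases only at low times, and by at most $s_t/L$. At a low time,
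$$\beta_{t,4}\leqslant C/R^2,\qquad\beta_{t,i}\leqslant C/R\quad\text{for }i\leqslant3.\tag{20}$$
Since $z_t\leqslant s_t\beta_t$ by (5), we then have $z_{t+1,4}\leqslant Cs_t/R^2$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the index $1$ is drawn at least $t/32$ times during $[t/2,3t/4]$, for every $t\geqslant R^{3/4}$. Suppose that this event holds and that some $t\geqslant R^{3/4}$ is low. Formula (5) gives $\beta_j\leqslant C\beta_t$ for $t/2\leqslant j\leqslant t$, so $\|\theta_j\|\leqslant C/R$ at these times. Each draw of the index $1$ in this range then increases $z_{j,1}$ by at least $ct/R^2$. By (5) again,
$$\beta_{t,1}\geqslant ct^2/R^2\geqslant cR^{-1/2},$$
which contradicts (20) for large $R$. Hence $\sup_tRz_{t,4}\leqslant CR^{-1/4}$ with probability $1-o(1)$. The same bound holds for $R\beta_{t,4}$.

*The other coordinates follow (10).* Let $\tau_t=t/(n\sqrt L)$, with $n=4$, and consider the times with $\tau_t\leqslant T$. Below, $o(1)$ terms are uniform over these times and tend to zero in probability. Let
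$$\mathcal E_t=\max_{j\leqslant t,\ i\leqslant3}|z_{j,i}-Z_i(\tau_j)| .$$
We have $s_t/\sqrt L=\tau_t/2+o(1)$. Comparing (5) with (11) through Riemann sums gives $|\beta_{t,i}-u_i(\tau_t)|\leqslant\mathcal E_t+o(1)$ for $i\leqslant3$. Therefore $\|\theta_t-\theta(\tau_t)\|\leqslant C\mathcal E_t+o(1)$.

The update of $z$ can be written as
$$z_{t,i}=S_{t,i}-\min_{j\leqslant t}S_{j,i},\qquad S_{t,i}=\sum_{j<t}1_{\{i(j)=i\}}\frac{s_j}L\,(1-x_i^\top\theta_j).$$
The map $S\mapsto z$ is $2$-Lipschitz for the uniform norm, and it fixes the nonnegative path $Z(\tau_t)$.

If $\theta_j$ is replaced by $\theta(\tau_j)$, then $S_{t,i}$ becomes a sum of $O(\sqrt L)$ independent terms of size $O(1/\sqrt L)$. By (11) and Kolmogorov's inequality, this sum equals $Z_i(\tau_t)+o(1)$. Thus
$$\mathcal E_t\leqslant o(1)+\frac C{\sqrt L}\sum_{j<t}\mathcal E_j .$$
The discrete Gronwall lemma gives $\mathcal E_t=o(1)$, and so $\theta_t=\theta(\tau_t)+o(1)$.

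*Counting mistakes.* The open set of Proposition 2 contains at least $(1-o(1))\frac{T-1}2\,n\sqrt L$ of the times $\tau_t$. At each of them, a mistake occurs with probability at least $(1-o(1))/n$. Since $\sqrt L\geqslant R\geqslant\kappa/2$,
$$\mathbb EM\geqslant(1-o(1))\,\frac{T-1}4\,\kappa .$$
Taking $T>4K+1$ and then $R$ large proves Theorem 3. ∎
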